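# The Exact Recovery Threshold of Spatial Compressive Sensing for MIMO Radar

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly placed antennas a MIMO radar needs to localize $K$ targets on a grid of $G$ directions by $\ell_1$-minimization. For $M$ transmitters and $N$ receivers, Rossi, Haimovich and Eldar gave the sufficient condition $MN\ge CK\log^2G$. We prove that the threshold is $MN=K\log(G/K)$, with leading constant one, as for complex Gaussian matrices. Above it, any fixed scene is recovered with probability tending to one, whatever its locations, phases and magnitudes. Below it, recovery fails for almost all scenes. The result holds for every split of the product $MN$, and for all sparsities from a power of $\log G$ up to $G^{1-\gamma}$. For $N$ transceivers the threshold is $N^2=2K\log(G/K)$. We also reduce the factor $\sqrt K$ in the known error bound to $K^{1/4}\log^2G$.

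**Keywords:** Compressive sensing, MIMO radar, random arrays, phase transition.

## I. Introduction

A colocated MIMO radar obtains one spatial sample from each transmitter–receiver pair. The sample sits at the sum of the two element positions, so $M+N$ antennas create a virtual array of $MN$ points. Scattering the antennas at random over a wide aperture gives fine angular resolution at low cost, and creates sidelobes that the recovery algorithm must overcome. The basic design question is how small $MN$ can be.

Rossi, Haimovich and Eldar [1] posed this question as a compressive sensing problem. Their main guarantee [1, Thm. 4] states that a fixed $K$-sparse scene is recovered with probability $1-\varepsilon$ when $MN\ge CK\log^2(cG/\varepsilon)$, with error at most $C\sigma\sqrt{K/MN}$ at noise level $\sigma$. It is adapted from the theorem of Hügel, Rauhut and Strohmer [2] for transceivers. Clum and Mixon [3] extended that analysis to sums of more than two positions, with additional logarithms. Dorsch and Rauhut [4] treat a different MIMO model, in which the waveforms are random. The bound $CK\log G$ of Candès and Plan [5] requires independent rows, which a virtual array does not have.

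Exact thresholds are known for Gaussian matrices [6]. For very sparse complex signals the threshold is asymptotic to $K\log(G/K)$ [7]. Universality of the Gaussian threshold has been proved for matrices with independent entries [8], [9], and observed numerically for partial Fourier matrices [10]. The recent paper [11] proves it for a class of deterministic matrices, when the support and phases are random and $K$ is proportional to $G$. These results do not cover a fixed scene observed by a random MIMO array.

This paper makes three contributions.

1. We prove recovery of every fixed scene when $MN\ge(1+\eta)K\log(G/K)$, for any fixed $\eta>0$.
2. We prove failure when $MN\le(1-\eta)K\log(G/K)$.
3. We improve the error bound by the factor $K^{1/4}$, up to logarithms.

Balanced arrays are included, although they contain only about $\sqrt{K\log G}$ independent random positions.

Several of our tools are borrowed. The dual certificate is built in rounds, as in the golfing scheme of Gross [12], [5]. Allowing a few of its entries to exceed one, and correcting them afterwards, parallels Gaussian width calculations [13]. Moment expansions over set partitions appear in [14], [2], [15]. Compensating an exponential martingale by a sum of squares is a standard device [16]. Log-determinants of random Vandermonde matrices were studied in [17].

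Section II gives the model, and Section III the framework of the proof. Section IV states the guarantees, and Section V concludes. The proofs are in the Appendix.

We write $j=\sqrt{-1}$, $\chi_d(z)=\exp(j2\pi dz)$, $\ell=\log G$ and $L=\log(G/K)$. Integrals and $L^p$ norms of functions are over $\mathbb R/\mathbb Z$. For an index set $S$, $A_S$ is a column submatrix. For a Gram matrix $Q$, $Q_S$ is a principal submatrix and $Q_{gS}$ is row $g$ restricted to $S$, and likewise for $H=Q-I$. Constants $c,C>0$ may change from line to line and depend only on parameters declared fixed. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $G\to\infty$, uniformly in $K$, the array dimensions and the scene.

## II. System Model

### A. MIMO Radar Model

We use the design of [1, Sec. IV-D]. The normalized element positions are independent and uniform on $[-\frac12,\frac12]$. The grid consists of $G=Z+1$ directions spaced by $2/Z$, where $Z$ is the aperture. A transmitter at $\xi$ and a receiver at $\zeta$ give the *virtual position* $z=\xi+\zeta$. Up to a unimodular factor, which plays no role, the corresponding row of the measurement matrix $\mathcal A$ is
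$$(\chi_1(z),\dots,\chi_G(z)).$$
Positions may therefore be read modulo one. There are two setups.

- An **$M\times N$ array** has $M$ transmitters, $N$ receivers and $m=MN$ virtual positions.
- A **transceiver array** has $N$ elements and $m=N(N-1)/2$ virtual positions $\xi_i+\xi_l$, $i<l$. Here $\mathcal A$ contains each of these rows twice, together with the $N$ rows at $2\xi_i$.

In both cases, $A$ denotes the $m\times G$ matrix with one row per virtual position.

A family of virtual positions is i.i.d. uniform whenever the incidence vectors of the underlying pairs are linearly independent. This holds for pairs sharing one element, for any three distinct pairs, and for any four distinct pairs that do not form a 4-cycle.

### B. Problem Formulation

We observe $y=\mathcal Ax+\mathbf e$ with $\|\mathbf e\|_2\le\sigma$, and estimate $x\in\mathbb C^G$ by solving
$$\min_{x'}\|x'\|_1\quad\text{subject to}\quad\|y-\mathcal Ax'\|_2\le\sigma. \tag{1}$$
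Throughout, $\gamma\in(0,1)$ is fixed and
$$\ell^{C_0}\le K\le G^{1-\gamma}, \tag{2}$$
where $C_0$ is a sufficiently large absolute constant. In particular $\gamma\ell\le L\le\ell$. The letter $S$ always denotes a set of $K$ grid indices.

## III. Spatial Compressive Sensing Framework

### A. Beamforming

Let $Q=A^HA/m$ and $H=Q-I$. Then $Q_{gs}=\beta(s-g)$, where $\beta(d)=\frac1m\sum_z\chi_d(z)$ is the array pattern. For an $M\times N$ array, $\beta=\beta_\xi\beta_\zeta$ is the product of the normalized transmit and receive patterns.

For $r\in\mathbb C^G$ put $f_r=\sum_sr_s\chi_s$. The beamformer output is $(Qr)_g=\frac1m\sum_zf_r(z)\overline{\chi_g(z)}$. Pairwise independence gives
$$\mathbb E|(Hr)_g|^2\le\|r\|_2^2/m. \tag{3}$$
By Hoeffding's inequality, for any $G$ or fewer prescribed sets $I$ of elements, w.h.p.
$$\Big|\sum_{i\in I}\chi_d(\xi_i)\Big|^2\le C|I|\ell\qquad(0<|d|\le G^2). \tag{4}$$
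For transceivers, $2m\beta(d)=(\sum_i\chi_d(\xi_i))^2-\sum_i\chi_{2d}(\xi_i)$. Hence, in both setups, w.h.p.
$$\max_{g,s}|H_{gs}|\le C\ell/\sqrt m. \tag{5}$$

### B. Certificates and Subarrays

To prove recovery we construct $v$ such that $A^Hv$ nearly equals the phase vector of $x$ on $S$, and has modulus below one elsewhere. Almost all of the array is spent on one beamforming step. Small independent subarrays then repair its errors. We use two ways of splitting an array with $m\to\infty$.

**(S1)** For fixed $\delta\in(0,1)$, an array contains two independent subarrays. One is of the same kind and has at least $(1-\delta)m$ positions. The other is an $M'\times N'$ array with at least $cm$ positions.

**(S2)** For fixed $n$, an $M\times N$ array contains $n$ independent subarrays of equal dimensions, each with at least $m/(4n^2)$ positions.

For transceivers, (S1) follows by reserving two groups of $\lfloor\delta N/5\rfloor$ elements. For an $M\times N$ array, assume $M\le N$ by symmetry. If $M\ge2/\delta$, reserve $\lfloor\delta M/2\rfloor$ transmitters and $\lfloor\delta N/2\rfloor$ receivers. Otherwise reserve $\lfloor\delta N\rfloor$ receivers and pair them with one transmitter. The resulting positions are i.i.d. and independent of all the unreserved elements. Similarly, (S2) uses subarrays of size $\lfloor M/n\rfloor\times\lfloor N/n\rfloor$ if $M\ge n$, and $1\times\lfloor N/n\rfloor$ otherwise.

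Only the law of the virtual positions matters. We may therefore treat independent subarrays as having their own independent elements.

## IV. Recovery Guarantees

### A. Statistics of $Q$

The first lemma controls the energy of a subarray pattern for all steering phases at once.

**Lemma 1.** *Let $\xi_1,\dots,\xi_D$ be i.i.d. uniform, with $D\le\ell\sqrt K$. Let $0\le w_s\le K^{1/10}$ for $1\le s\le G$, with $\sum_sw_s\le K$. Then w.h.p., uniformly over $a\in\mathbb C^D$ with $\|a\|_\infty\le1$,*
$$\sum_sw_s\Big|\sum_ia_i\chi_s(\xi_i)\Big|^2=\|a\|_2^2\sum_sw_s+o(DK).$$

*Proof:* See Appendix A.

The next result is the source of the leading constant. All but a few sidelobes of an arbitrary scene stay below the level predicted by a Gaussian model.

**Proposition 1.** *Fix $c_1,\delta>0$, and consider an array of either kind with $c_1KL\le m\le4KL$. Let $r$ have at most $2K$ nonzero entries, with $\|r\|_2^2\le K$ and $\|r\|_\infty^2\le\ell$. Then w.h.p. $\|Hr\|_\infty\le C$ and*
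$$\#\big\{g:\ |(Hr)_g|>(1+\delta)\sqrt{KL/m}\big\}\le K/\ell.$$

*Proof:* See Appendix B.

The remaining error on $S$ must be removed with an arbitrarily small fraction of the array. Ordinary golfing needs a fixed multiple of $K\log K$ samples for this, which would spoil the constant. We show instead that $O(K)$ samples reduce the error by *any* prescribed constant factor. This rests on two lemmas.

**Lemma 2.** *Consider an $M\times N$ array with $m\ge K$. Let $r\in\mathbb C^S$, let $k\ge1$, and let $n$ be even.*

*(a) For every $g$, $\big(\mathbb E|Q_{gS}Q_S^{k-1}r|^n\big)^{1/n}\le(nk)^{2k}\|r\|_\infty$.*

*(b) For $g\notin S$, $\big(\mathbb E|Q_{gS}r|^n\big)^{1/n}\le n^2\|r\|_2/\sqrt m$.*

*(c) The moment $K^{-1}\mathbb E\operatorname{tr}Q_S^k$ is at most $k^{2k}$. It differs by $O_k(1/N)$ from its value for $m$ i.i.d. positions, and that value is at most the $k$-th Bell number.*

*Proof:* See Appendix C.

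**Lemma 3.** *Let $z_1,\dots,z_{2K}$ be i.i.d. uniform, and let $B=(\chi_s(z_i))_{i\le2K,\,s\in S}$. Then, for every $S$,*
$$\mathbb E\log\det B^HB\ge K\log(K/11).$$

**Corollary 1.** *For every $\theta>0$ there is a real polynomial $p$ with $p(0)=1$ such that*
$$\mathbb E\operatorname{tr}p(Q_S)^2\le\theta K$$
*for every $S$ and every $M\times N$ array with $2K\le m\le3K$ and $N$ sufficiently large in terms of $\theta$.*

*Proofs:* See Appendix D.

**Proposition 2.** *Fix $c_1,\varepsilon>0$. There are constants $c,\kappa>0$ with the following property. Consider an $M\times N$ array with $c_1KL\le m\le4KL$, a set $S$ and a vector $r\in\mathbb C^S$. With probability at least $1-\varepsilon-o(1)$, we have $Q_S\succeq cI$, and there is $v\in\mathbb C^m$ with*
$$\|A_S^Hv-r\|_2\le\frac{\|r\|_2}K,\qquad\|A_{S^c}^Hv\|_\infty+\|v\|_2\le\ell^\kappa\frac{\|r\|_2}{\sqrt K}.$$

*Proof:* See Appendix E.

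### B. Non-uniform Recovery

**Theorem 1 (Recovery above the threshold).** *Fix $\eta\in(0,1)$ and assume (2). Consider an array of either kind with*
$$m\ge(1+\eta)K\log(G/K).$$
*Let $x\in\mathbb C^G$ be arbitrary, and let $S$ index $K$ of its largest entries in modulus. Then w.h.p., simultaneously for all $\sigma\ge0$ and all $\|\mathbf e\|_2\le\sigma$, every solution $\hat x$ of (1) satisfies*
$$\|\hat x-x\|_2\le K^{1/4}\log^2G\left(\frac\sigma{\sqrt m}+\frac{\|x_{S^c}\|_1}{\sqrt K}\right). \tag{6}$$
*In particular, a $K$-sparse $x$ is recovered exactly when $\sigma=0$.*

*Proof:* See Appendix F.

The bounds of [1], [2] have the form (6) with $C\sqrt K$ in place of $K^{1/4}\log^2G$. Under (2), the new factor is $o(\sqrt K)$. Theorem 1 thus improves both the number of measurements and the error.

### C. Failure Below the Threshold

**Theorem 2 (Converse).** *Fix $\eta\in(0,1)$ and assume (2). Consider an array of either kind with*
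$$m\le(1-\eta)K\log(G/K).$$
*Independently of the array, draw a support uniformly among the $K$-subsets of the grid, and draw i.i.d. uniform phases on it. Then w.h.p. no vector $x$ with this support and these phases solves (1) with $y=\mathcal Ax$ and $\sigma=0$.*

*Proof:* See Appendix G.

### D. Number of Elements and Scope

The two theorems determine the number of antennas to first order. The smallest total $M+N$ for which (1) recovers each fixed scene w.h.p. is
$$(2+o(1))\sqrt{K\log(G/K)}.$$
With transceivers, the smallest number is $(\sqrt2+o(1))\sqrt{K\log(G/K)}$.

The results are asymptotic and require (2), whereas [2] has explicit constants and allows all $K$ and $\varepsilon$. We also assume uniform positions, while [1, Thm. 4] is stated under isotropy alone. Some assumption beyond isotropy is necessary: if all transmitters coincide and the receivers are uniform, the rows are isotropic but only $N$ of them are distinct.

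## V. Conclusions

In the range (2), a random MIMO array has the same first-order $\ell_1$ recovery threshold as a complex Gaussian matrix with one row per virtual position. The dependence among the rows does not raise the threshold, and neither does any arithmetic structure in the scene. We do not know whether the factor $K^{1/4}$ in (6) can be removed. Uniform recovery with $MN$ nearly linear in $K$ is a separate question, which these arguments do not settle.

## Appendix

### A. Proof of Lemma 1

Put $W=K^{1/10}$ and $R=\sum_sw_s\chi_s$. Let $\Gamma$ be the Hermitian matrix with zero diagonal and off-diagonal entries $\Gamma_{ii'}=R(\xi_{i'}-\xi_i)$. The error term in the lemma is $a^H\Gamma a$.

By Parseval's identity, $\|R\|_2^2\le WK$ and $\|R*R\|_2^2\le W^3K$. Thus $\mathbb E(\Gamma^2)_{ii}\le DWK$. For $i\ne i'$, conditionally on $\xi_i$ and $\xi_{i'}$, the entry $(\Gamma^2)_{ii'}$ is a sum of $D-2$ i.i.d. terms with mean $(R*R)(\xi_{i'}-\xi_i)$. Hence
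$$\mathbb E|(\Gamma^2)_{ii'}|^2\le DW^2K^2+D^2W^3K\le2DW^2K^2.$$
Since $|a^H\Gamma a|^2\le D\,a^H\Gamma^2a\le D\sum_{i,i'}|(\Gamma^2)_{ii'}|$, we obtain
$$\frac{\mathbb E\sup_a|a^H\Gamma a|^2}{(DK)^2}\le\frac{3D^{3/2}W}K\le3\ell^{3/2}K^{-3/20}=o(1).$$
Markov's inequality completes the proof. ∎

### B. Proof of Proposition 1

*1) Exposing the elements.* List all elements as $\xi_1,\xi_2,\dots$. For an $M\times N$ array, assume $M\le N$ and list the transmitters first. Let $I_l$ be the set of earlier elements paired with element $l$. Then $\sum_l|I_l|=m$ and $I_l\subset\{1,\dots,D\}$, where $D=M$, or $D=N$ for transceivers. In both cases $D\le\ell\sqrt K$, at most $N$ of the sets $I_l$ are nonempty, and $ND\le3m$. Let $\mathbb E_l$ denote expectation given $\xi_1,\dots,\xi_{l-1}$.

Fix $a\in(0,2]$ and a unimodular $\omega$. Put $\lambda=a\sqrt{mL/K}$, and write
$$(\lambda/m)\,\omega f_r(z)=t(z)e^{j\phi(z)},\qquad t\ge0.$$
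Since $\lambda/m\le C/K$ and $\|r\|_1\le\sqrt2K$,
$$t\le C,\qquad m\int t^2\le a^2L, \tag{7}$$
with $C$ independent of $a$. For a grid index $g$, set
$$V(z)=t(z)\cos(\phi(z)-2\pi gz),\qquad Y_l=\sum_{i\in I_l}V(\xi_i+\xi_l).$$
Then $\sum_lY_l=\lambda\operatorname{Re}\omega(Qr)_g$.

*2) Peaks.* Let $E=\{|f_r|>K/\ell^2\}$. Then $|E|\le\ell^4/K$ and $\int_E|f_r|\le\ell^2$. Let $n_l$ count the $i\in I_l$ with $\xi_i+\xi_l\in E$, and let $Y_l^0$ be the contribution of the other $i$ to $Y_l$. Let $\mathcal B_l$ be the event that $n_l\ge2$, or that $|Y_l^0|>\ell^{-1/2}$ for some $g$.

The variable $Y_l^0$ is a sum of i.i.d. terms bounded by $C/\ell^2$. Its variance is $O(D/K)$, and its mean is at most $C(D/K)(|r_g|+\ell^2)$ in modulus. Bernstein's inequality and a union bound give
$$\sum_l\mathbb E[(1+n_l)1_{\mathcal B_l}]\le2mD|E|^2+CG^2e^{-c\ell^{3/2}}=o(1). \tag{8}$$

*3) A supermartingale.* Define
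$$\rho(t,\phi)=e^{t\cos\phi-t^2/4}-1-t\cos\phi-\tfrac12t^2\cos^2\phi,$$
and put $\rho_g(z)=1_E(z)\rho(t(z),\phi(z)-2\pi gz)$. Let
$$F_l=\exp\Big(Y_l-\tfrac14\sum_{i\in I_l}(t^21_E)(\xi_i+\xi_l)\Big).$$
We claim that outside $\mathcal B_l$,
$$F_l\le\Xi_l:=1+Y_l+\big(\tfrac12+C\ell^{-1/2}\big)Y_l^2+\sum_{i\in I_l}\big(\rho_g+C\ell^{-1/2}t^21_E\big)(\xi_i+\xi_l).$$
For $n_l=0$ this is Taylor's formula. For $n_l=1$, evaluate $t$ and $V$ at the peak, and put $W=e^{V-t^2/4}-1=V+O(t^2)$. Then
$$F_l=e^{Y_l^0}(1+W)=1+Y_l^0+\tfrac12(Y_l^0)^2+W+Y_l^0V+O\big(\ell^{-1/2}((Y_l^0)^2+t^2)\big).$$
The main terms equal $1+Y_l+\frac12Y_l^2+\rho_g$, and $(Y_l^0)^2\le2Y_l^2+2t^2$. This proves the claim.

We always have $\Xi_l\ge-Cn_l$. Therefore
$$\mathbb E_l[F_l1_{\mathcal B_l^c}]\le\mathbb E_l\Xi_l+C\,\mathbb E_l[n_l1_{\mathcal B_l}]=:1+\Lambda_l,$$
and so
$$\mathbb E\prod_lF_l1_{\mathcal B_l^c}e^{-\Lambda_l}\le1. \tag{9}$$

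*4) The compensator.* First, $\sum_l\mathbb E_lY_l=\lambda\operatorname{Re}\omega r_g$.

Next, with $\alpha_l(d)=\sum_{i\in I_l}\chi_d(\xi_i)$,
$$\mathbb E_lY_l^2\le\frac{\lambda^2}{2m^2}\sum_s\big(|r_s|^2+|r_sr_{2g-s}|\big)|\alpha_l(s-g)|^2,$$
where $r$ is extended by zero outside the grid. Apply Lemma 1 with weights $|r_s|^2$ and coefficients $\overline{\chi_g(\xi_i)}1_{i\in I_l}$. It shows that the terms with $|r_s|^2$, summed over $l$, contribute at most $(\frac12+o(1))a^2L$, simultaneously for all $g$.

The terms with $|r_sr_{2g-s}|$ contribute no more than those with $|r_s|^2$, by Cauchy–Schwarz. By (4), they contribute $o(L)$ if $r_g=0$ and $\sum_s|r_sr_{2g-s}|\le K/\ell^2$. Since $\|r\|_1^2\le2K^2$, only $O(K\ell^2)$ indices $g$ violate these two conditions.

Finally, expand $\rho(t,\phi)=\sum_k\rho^{(k)}(t)e^{jk\phi}$. The mean of $e^{t\cos\phi}$ over $\phi$ is at most $e^{t^2/4}$, so $\rho^{(0)}(t)\le-t^2/4$. For bounded $t$ we have $|\partial_\phi^2\rho|\le Ct^2$, so $|\rho^{(k)}(t)|\le Ct^2/k^2$ for $k\neq0$. Hence
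$$\int\rho_g\le-\frac14\int_Et^2+|\Delta_g|,\qquad\Delta_g=\sum_{k\ne0}\int_E\rho^{(k)}(t)\,e^{jk\phi}\,\overline{\chi_{kg}}.$$
By (7), $m|\Delta_g|\le Ca^2L$ for every $g$. Bessel's inequality for each $k$, followed by Minkowski's inequality, gives $\sum_g|\Delta_g|^2\le CL/m$. Thus $m|\Delta_g|\le1$ for all but $O(K\ell^2)$ indices.

*5) Conclusion.* The sum of $t^21_E$ over all virtual positions has variance $O(L)$, so w.h.p. it equals $m\int_Et^2+o(L)$. By (8), w.h.p. no $\mathcal B_l$ occurs and $\sum_l\mathbb E_l[n_l1_{\mathcal B_l}]\le1$. Let $\mathcal G$ be the intersection of these events with those of Lemma 1 and (4). It does not depend on $g$. From (9),
$$\mathbb E\big[e^{\lambda\operatorname{Re}\omega(Hr)_g}1_{\mathcal G}\big]\le e^{\kappa_ga^2L+o(L)}.$$
Here we may take $\kappa_g=\frac14$ outside a deterministic set of $O(K\ell^2)$ indices. For every index we may take $\kappa_g=C_1$, where $C_1\ge1$ is independent of $a$. Consequently, for fixed $b>0$,
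$$\Pr\big(\mathcal G,\ \operatorname{Re}\omega(Hr)_g>b\sqrt{KL/m}\big)\le e^{-(ab-\kappa_ga^2)L+o(L)}.$$

Take $b=1+\delta/2$. With $a=2$, the bound is $e^{-(1+\delta)L+o(L)}$ outside the exceptional set. On that set use $a=1/(2C_1)$, which gives $e^{-cL}$. Since $G=Ke^L$, the expected number of exceedances on the two good events is at most $KG^{-c}$. Markov's inequality and a fixed finite net of phases $\omega$ prove the counting assertion. Taking $a=1$ and $b$ a large constant proves $\|Hr\|_\infty\le C$. ∎

### C. Proof of Lemma 2

For integers $d_1,\dots,d_h$, group the terms of the product by coincidences among transmitters and among receivers. This gives
$$\mathbb E\prod_{i=1}^h\beta(d_i)=\sum_{\pi,\pi'}\frac{(M)_{|\pi|}(N)_{|\pi'|}}{m^h}\,1\Big[\sum_{i\in B}d_i=0\text{ for every block }B\text{ of }\pi\text{ or }\pi'\Big].$$
Here $\pi,\pi'$ range over the partitions of $\{1,\dots,h\}$, and $(M)_b$ is a falling factorial. There are at most $h^{2h}$ pairs. Let $\varrho$ be the rank of the linear constraints for a given pair. Then $\varrho\ge\max(|\pi|,|\pi'|)$, so the weight of the pair is at most $m^{\varrho-h}$. We also use that an affine subspace of dimension $b$ contains at most $K^b$ points of $S^h$.

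(a) Expanding the moment gives $h=nk$ summation indices in $S$. They determine $(d_i)$ through an invertible affine map. Each pair of partitions therefore contributes at most $m^{\varrho-h}K^{h-\varrho}\|r\|_\infty^n\le\|r\|_\infty^n$.

(b) Now $h=n$ and $d_i=\pm(s_i-g)\ne0$, so no block is a singleton. Keep only the constraints of the partition with more blocks, say $b\le n/2$ of them. By Cauchy–Schwarz, a block of size $k$ contributes at most
$$\|r\|_2^2\|r\|_1^{k-2}\le K^{k/2-1}\|r\|_2^k.$$
The pair thus contributes at most $m^{b-n}K^{n/2-b}\|r\|_2^n\le m^{-n/2}\|r\|_2^n$.

(c) Here $h=k$ and the $d_i$ are cyclic differences. At most $K^{k-\varrho+1}$ index tuples satisfy the constraints. Each pair contributes at most $1$ to the normalized trace, and at most $1/N$ if $\varrho>|\pi'|$.

If $\varrho=|\pi'|$, then $\pi$ is coarser than $\pi'$, and only the constraints of $\pi'$ remain. The sum of $(M)_{|\pi|}$ over such $\pi$ is $M^{|\pi'|}$. The total weight of $\pi'$ is therefore $m^{|\pi'|-k}(1+O_k(1/N))$, whose main term depends only on $m$.

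I.i.d. positions form a $1\times m$ array, which proves the comparison. In that case only one $\pi$ contributes, which gives the Bell number bound. ∎

### D. Proofs of Lemma 3 and Corollary 1

Order $S$ as $s_1>\dots>s_K$. Let $\tau(k,n)$ be the Gram determinant of the first $k$ columns of $B$ restricted to its first $n$ rows, with $\tau(0,n)=1$. For $n\ge k$ it is a nonzero trigonometric polynomial, so $F(k,n)=\mathbb E\log\tau(k,n)$ is finite.

Fix $k<K$. For $n\ge k$, the ratio $R_n=\tau(k+1,n)/\tau(k,n)$ is the minimum of $\sum_{i\le n}|f(z_i)|^2$ over
$$f\in\chi_{s_{k+1}}+\operatorname{span}(\chi_{s_1},\dots,\chi_{s_k}).$$
Let $f_n$ be the minimizer. The rank-one update formula for least squares gives
$$R_{n+1}-R_n=|f_n(z_{n+1})|^2\,\frac{\tau(k,n)}{\tau(k,n+1)}.$$
The function $f_n/\chi_{s_{k+1}}$ is a polynomial in $e^{j2\pi z}$ with constant term one. By Jensen's formula, $\int\log|f_n|\ge0$. Also, $z_{n+1}$ is independent of $f_n$.

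For $1\le d\le n-k$, bound $R_n$ below by the sum of its last $d$ increments, and apply the arithmetic–geometric mean inequality. The determinant ratios telescope, and we obtain
$$F(k+1,n)\ge\log d+\Big(1-\frac1d\Big)F(k,n)+\frac1dF(k,n-d). \tag{10}$$

We now prove by induction on $k$ that
$$F(k,n)\ge k\log\frac{(n-k+1)^2}{11K}\qquad(k\le n\le2K).$$
The case $k=0$ is trivial. For the step to $k+1$, put $v=n-k$ and $d=\lceil v^2/(8K)\rceil\le v$. Let $v'$ equal $v+1-d$ with probability $1/d$, and $v+1$ otherwise. Then
$$\mathbb Ev'=v,\qquad\operatorname{Var}v'=d-1\le v^2/(8K),\qquad v'\ge3v/4.$$
Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, we have $\mathbb E\log v'\ge\log v-1/(8K)$. By (10) and the induction hypothesis,
$$F(k+1,n)\ge\log\frac{v^2}{8K}+k\log\frac{v^2}{11K}-\frac14\ge(k+1)\log\frac{v^2}{11K}.$$
Taking $k=K$ and $n=2K$ proves Lemma 3.

For the corollary, first take $m\in[2K,3K]$ i.i.d. positions. Lemma 3 gives $\mathbb E\log\det Q_S\ge-K\log33$, while $\operatorname{tr}Q_S=K$. The expected fraction of eigenvalues below $x_0<1$ is therefore at most $5/\log(1/x_0)$. The Bell number bound gives $K^{-1}\mathbb E\operatorname{tr}e^{bQ_S}\le\exp(e^b)$ for $b>0$.

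For positive integers $b$ and $R$, let $p(x)=(1-x/R)^{bR}$. Then $p(x)^2\le e^{-2bx}$ on $[0,R]$, and $p(x)^2\le e^{-R}e^{(2b+1)x}$ for $x>R$. Thus
$$K^{-1}\mathbb E\operatorname{tr}p(Q_S)^2\le\frac5{\log(1/x_0)}+e^{-2bx_0}+e^{-R}\exp(e^{2b+1}).$$
Choose $x_0$, then $b$, then $R$, to make this at most $\theta/2$. The polynomial is now fixed, so Lemma 2(c) transfers the bound to $M\times N$ arrays with error $O(1/N)$. ∎

### E. Proof of Proposition 2

*1) Batches.* By (S2), take two independent $M_0\times N'$ subarrays, with $M_0\le N'$. Put $N_0=\lceil2K/M_0\rceil$ and $m_0=M_0N_0$. Since $M_0\le2\sqrt{KL}$, we have $N_0\ge\sqrt{K/\ell}$ and $2K\le m_0\le3K$.

Select $J$ disjoint groups of $N_0$ receivers in each subarray, where $c_2\ell\le J\le2\ell$ for a constant $c_2>0$. Each group, with the transmitters of its subarray, is a *batch*. Write $A_i',Q_i',H_i'$ for batch $i$ of the first subarray, and $A_i,Q_i$ for batch $i$ of the second. Let $\mathbb E'$ denote expectation given all transmitters. Under this conditioning the batches are independent.

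Choose $\theta\in(0,1)$ with $(8e\theta)^{c_2/2}\le e^{-2}$. Apply Corollary 1 with $\theta\varepsilon$ in place of $\theta$, and write $p(x)=1-xq(x)$.

Let $\mathbf D=\mathbb E'p(Q_{i,S})^2$, which does not depend on $i$. Shifting all receivers of a batch by $z$ preserves their law and conjugates $Q_{i,S}$ by $\operatorname{diag}(\chi_s(z))$. Hence $\mathbf D$ is diagonal. By Markov's inequality, $\operatorname{tr}\mathbf D\le\theta K$ with probability at least $1-\varepsilon$. By Lemma 2(a) and Jensen's inequality, $\mathbb E\mathbf D_{gg}^{20}\le C$, so w.h.p. $\max_g\mathbf D_{gg}\le K^{1/10}$.

For $w\in\mathbb C^S$,
$$\mathbb E'|(H'_{i,S}w)_g|^2=\frac1{N_0}\sum_{s\ne g}|\beta'_\xi(s-g)|^2|w_s|^2.$$
The transmit pattern $\beta'_\xi$ of the first subarray is independent of $\mathbf D$. Apply Lemma 1 with weights $\mathbf D_{gg}$, and again with unit weights on $S$. Since $m_0\ge2K$, we obtain, for all $w$,
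$$\mathbb E'\|p(Q_{i,S})H'_{i,S}w\|_2^2\le\theta\|w\|_2^2,\qquad\mathbb E'\|H'_{i,S}w\|_2^2\le\|w\|_2^2. \tag{11}$$
We work on the event that the transmitters satisfy (4) and (11). It has probability at least $1-\varepsilon-o(1)$.

*2) The smallest eigenvalue.* Since $p(0)=1$, there is a constant $t\ge1/\theta$ with $(1+tx)^{-1}\le2p(x)^2+\theta$ for all $x\ge0$. Put $R_i=(I+tQ_{i,S}+tQ'_{i,S})^{-1}$. Use the formula $w^HB^{-1}w=\max_y(2\operatorname{Re}y^Hw-y^HBy)$ and the splitting $w=-H'_{i,S}w+Q'_{i,S}w$. They give
$$w^HR_iw\le(H'_{i,S}w)^H(I+tQ_{i,S})^{-1}(H'_{i,S}w)+t^{-1}w^HQ'_{i,S}w.$$
By (11) and $\mathbb E'Q'_{i,S}=I$, it follows that $\mathbb E'R_i\preceq4\theta I$.

The matrix Chernoff inequality [18, Thm. 1.1] implies the following. If $R_i$ are independent $K\times K$ matrices with $0\preceq R_i\preceq I$ and $\sum_i\mathbb ER_i\preceq\mu I$, then $\Pr(\|\sum_iR_i\|\ge s)\le K(e\mu/s)^s$ for $s\ge\mu$.

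Hence $\sum_iR_i\preceq(J/2)I$, except with probability $K(8e\theta)^{J/2}\le1/G$. Since $I-R_i\preceq t(Q_{i,S}+Q'_{i,S})$, we get
$$A_S^HA_S\succeq\frac{m_0J}{2t}I\succeq cmI.$$

*3) Interpolation.* Set $r_0=r$, and define
$$u_i=-H'_{i,S}r_{i-1},\qquad r_i=p(Q_{i,S})u_i.$$
On the two batches with index $i$, let $v$ equal $A'_{i,S}r_{i-1}/m_0$ and $A_{i,S}q(Q_{i,S})u_i/m_0$, respectively. Let $v$ vanish on unused rows. By telescoping, $A_S^Hv=r-r_J$.

By (11), $\mathbb E'\|r_i\|_2^2\le\theta^i\|r\|_2^2$, and $\theta^J\le G^{-4}$. So, except with probability $o(1)$,
$$\|r_J\|_2\le\|r\|_2/K,\qquad\sum_i(\|r_{i-1}\|_2+\|u_i\|_2)\le\ell\|r\|_2. \tag{12}$$
Lemma 2(c) with $k=\lceil\ell\rceil$ shows that w.h.p. all $Q_{i,S}$ and $Q'_{i,S}$ have norm at most $C\ell^2$. This gives the bound on $\|v\|_2$, for a large enough constant $\kappa$.

*4) Values off the support.* For $g\notin S$,
$$(A^Hv)_g=\sum_ib_{i,g}^HH_i'r_{i-1}, \tag{13}$$
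where the row vector $b_{i,g}^H$ equals $1$ at $g$, equals $-Q_{i,gS}\,q(Q_{i,S})$ on $S$, and vanishes elsewhere.

Apply Lemma 2(a), with $n=2\lceil\ell\rceil$, to the vectors $(\overline{\chi_s(z)})_{s\in S}$ at $13G$ equispaced points $z$. These points determine the supremum of a trigonometric polynomial of degree $G$ to within a factor two. Hence w.h.p.
$$\max_{i,g}\|f_{b_{i,g}}\|_\infty\le C\ell^{2\deg p}. \tag{14}$$

Now condition on everything except the receivers $\zeta_l$ of $A'_i$. This fixes $r_{i-1}$ and every $b=b_{i,g}$. Normalize them so that $\|r_{i-1}\|_2=1$ and $\|f_b\|_\infty\le1$. With $\xi$ ranging over the transmitters of the batch, define
$$X_b(\zeta)=\frac1{M_0}\sum_\xi(\overline{f_b}f_{r_{i-1}})(\xi+\zeta),\qquad\Psi(\zeta)=\frac1{M_0}\sum_\xi|f_{r_{i-1}}(\xi+\zeta)|.$$
Then
$$b^HH_i'r_{i-1}=\frac1{N_0}\sum_l\Big(X_b(\zeta_l)-\int X_b\Big),\qquad|X_b|\le\Psi,\qquad\int\Psi\le1.$$

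By (4) and Parseval's identity, both $X_b$ and $\Psi$ have variance at most $\mu_0^2:=C\ell/M_0$. For $\Psi$ we also use that the derivative of $|f_{r_{i-1}}|$ has $L^2$ norm at most $2\pi G$, so its frequencies beyond $G^2$ carry energy at most $G^{-2}$.

Put $T=1+\ell\mu_0\sqrt{N_0}$. By Chebyshev's inequality, $\Pr(\Psi>T)\le1/(\ell^2N_0)$. Multiplying the centered $X_b$ by $1_{\Psi\le T}$ changes its mean by at most $\mu_0/\sqrt{N_0}$, by Cauchy–Schwarz. Apply Bernstein's inequality to the truncated variables. Except with probability $\ell^{-2}+G^{-1}$, for all $g$,
$$|b^HH_i'r_{i-1}|\le C\big(\mu_0\sqrt{\ell/N_0}+T\ell/N_0\big)\le\ell^3/\sqrt K.$$
Take a union bound over the $J\le2\ell$ batches and undo the normalization. Together with (12)–(14), this gives the bound on $\|A_{S^c}^Hv\|_\infty$. ∎

### F. Proof of Theorem 1

Fix $\varepsilon>0$, and assume first that $m\le4KL$. Let $u$ be supported and unimodular on $S$, with $x_s=|x_s|u_s$ for $s\in S$.

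*1) Allocation.* By (S1) and (S2), there are three independent subarrays. The first has matrix $A_0$ and $m_0\ge(1+\eta/2)KL$ rows. The other two are of the $M\times N$ kind, with at least $cm$ rows each.

Let $B$ be the matrix of the third, and let $\kappa$ be the exponent that Proposition 2 gives for it. Split the second into $n=\lceil4(\kappa+1)\rceil$ independent subarrays $A_1,\dots,A_n$. Write $m_i,Q_i,H_i$ for the quantities associated with $A_i$.

*2) The certificate.* Choose $\delta>0$ with $(1+\delta)/\sqrt{1+\eta/2}\le1-2\delta$. Define
$$v_0=A_0u/m_0,\qquad T=S\cup\{g:|(H_0u)_g|>1-2\delta\},\qquad r_1=-(H_0u)_T.$$
Then $A_0^Hv_0=u-r_1+w_0$, where $w_0$ vanishes on $S$ and $\|w_0\|_\infty\le1-2\delta$. By Proposition 1, (3) and Markov's inequality, w.h.p.
$$|T|\le K+K/\ell,\qquad\|r_1\|_\infty\le C,\qquad\|r_1\|_2^2\le K\ell^{-1/2}.$$
So $\ell^{1/4}r_1$ satisfies the hypotheses of Proposition 1.

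For $i=1,\dots,n$, put
$$v_i=A_ir_i/m_i,\qquad r_{i+1}=-(H_ir_i)_S,\qquad w_i=(H_ir_i)_{S^c}.$$
Then $A_i^Hv_i=r_i-r_{i+1}+w_i$. Since $r_i$ is independent of $A_i$, the same estimates apply inductively. W.h.p. $\|w_i\|_\infty\le C\ell^{-i/4}$, and $\ell^{(i+1)/4}r_{i+1}$ satisfies the hypotheses of Proposition 1. Moreover, each $\|v_i\|_2^2$, $0\le i\le n$, has conditional mean $O(1/\ell)$.

The last residual is supported on $S$ and has norm at most $\sqrt K\ell^{-\kappa-1}$. Apply Proposition 2 to it, using $B$, and concatenate all the weight vectors. With probability at least $1-\varepsilon-o(1)$, we obtain $B_S^HB_S\succeq cmI$ and a vector $v$ with
$$\|A_S^Hv-u_S\|_2\le K^{-1/2},\qquad\|A_{S^c}^Hv\|_\infty\le1-\delta,\qquad\|v\|_2\le1. \tag{15}$$

*3) The $\ell_1$ error.* Let $h$ be any vector with $\|x+h\|_1\le\|x\|_1$, and put
$$\Theta=\|Ah\|_2/\sqrt m+\|x_{S^c}\|_1/\sqrt K.$$
Let $b_g$ be the $g$-th column of $B_S^\dagger B$, where $\dagger$ denotes the pseudoinverse. Then
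$$h_S=B_S^\dagger Bh-\sum_{g\notin S}h_gb_g,\qquad\|b_g\|_2\le C,\qquad\|B_S^\dagger Bh\|_2\le C\Theta. \tag{16}$$
The assumption on $h$ gives $\|h_{S^c}\|_1\le|u^Hh|+2\|x_{S^c}\|_1$. By (15),
$$|u^Hh|\le\|Ah\|_2+K^{-1/2}\|h_S\|_2+(1-\delta)\|h_{S^c}\|_1.$$
By (16), $\|h_S\|_2\le C(\Theta+\|h_{S^c}\|_1)$. For large $G$ these inequalities combine to
$$\|h_{S^c}\|_1\le C\sqrt m\,\Theta. \tag{17}$$

*4) The $\ell_2$ error.* For $g\notin S$, (16) gives
$$(Q_1h)_g=h_g+Q_{1,gS}B_S^\dagger Bh+\sum_{g'\notin S}\big(H_{1,gg'}-Q_{1,gS}b_{g'}\big)h_{g'}.$$
The vectors $b_{g'}$ are independent of $Q_1$. By (5) and Lemma 2(b), with moment order $2\lceil\ell\rceil$, w.h.p. all coefficients in the last sum are $O(\ell^2/\sqrt m)$. Also $|(Q_1h)_g|\le C\Theta$, and $\|Q_{1,gS}\|_2\le C\sqrt\ell$ by (5). Using (17), we get $\|h_{S^c}\|_\infty\le C\ell^2\Theta$, and hence
$$\|h_{S^c}\|_2^2\le C\ell^2\sqrt m\,\Theta^2.$$
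The coherence bound (5) for $B$ gives
$$\|B_{S^c}h_{S^c}\|_2^2/m\le\|h_{S^c}\|_2^2+C\ell m^{-1/2}\|h_{S^c}\|_1^2\le C\ell^2\sqrt m\,\Theta^2.$$
Since $B_S^HB_S\succeq cmI$, the same bound holds for $\|h_S\|_2^2$. Therefore
$$\|h\|_2\le C\ell^{5/4}K^{1/4}\,\Theta\quad\text{whenever }\|x+h\|_1\le\|x\|_1. \tag{18}$$

*5) Larger arrays.* If $m>4KL$, choose dimensions for a subarray of the same kind with $(1+\eta)KL\le m'\le4KL$ positions. Consider all subarrays $A'$ with these dimensions. By Markov's inequality, at least half of them satisfy (18), with probability at least $1-2\varepsilon-o(1)$.

For every $h$, the average of $\|A'h\|_2^2/m'$ over all these subarrays is $\|Ah\|_2^2/m$. Some subarray satisfying (18) therefore has $\|A'h\|_2^2/m'\le2\|Ah\|_2^2/m$. So (18) holds for $A$ as well.

Finally, $h=\hat x-x$ satisfies $\|x+h\|_1\le\|x\|_1$ and $\|Ah\|_2\le2\sigma$. For large $G$, the factor $\ell^2$ in (6) absorbs the constant in (18). Since $\varepsilon$ was arbitrary, (6) holds w.h.p. ∎

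### G. Proof of Theorem 2

In this proof, $\tilde O$ hides constants and absolute powers of $\ell$. Adding elements can only help noiseless recovery, so we may assume $m\ge(1-\eta)KL/2$.

Put $K'=(1-\eta/2)K$. Let $u$ have independent entries, each equal to a uniform phase with probability $K'/G$ and to zero otherwise. W.h.p. $\|u\|_1=(1+o(1))K'<K$. We can therefore couple $u$ with the scene so that w.h.p. $u$ is a restriction of its phase vector.

It suffices to find $w'$ with $\mathcal Aw'=\mathcal Au$ and $\|w'\|_1<\|u\|_1$. Then, for small $t>0$, the vector $x+t(w'-u)$ is feasible and has smaller $\ell_1$ norm than $x$.

*1) Properties of the array.* Let $\theta=m/G$ and $\nu=m^{-1/2}+\theta$. By (2), every quantity below of the form $\tilde O(\nu)$ tends to zero.

Write $AA^H=G(I+E)$. The entries of $I+E$ are $\Delta(z-z')$, where $\Delta=G^{-1}\sum_g\chi_g$ satisfies
$$|\Delta|\le1,\qquad\int|\Delta|^2=1/G,\qquad\int|\Delta|\le C\ell/G.$$
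Consequently,
$$\mathbb E\|E\|_F^2\le m\theta,\qquad\mathbb E\sum_{z,z'}|E_{zz'}|\le Cm\theta\ell,\qquad\mathbb E\operatorname{tr}(I+E)^4\le Cm.$$
For the last bound, the terms involving $k$ distinct independent positions total $O(m^k(\ell/G)^{k-1})$. The $O(m^2)$ remaining terms come from 4-cycles, and each has expected modulus $O(\ell/G)$.

Let $\Sigma=\theta H^2$, and let $P$ be the orthogonal projector onto the range of $\mathcal A^H$. Its rank is at most $m+O(\sqrt m)$. Direct calculation gives
$$\Sigma=Q+A^HEA/m-2\theta Q+\theta I,$$
$$\|\Sigma\|_F^2\le\theta^{-2}\operatorname{tr}(I+E)^4+\theta^2G,$$
$$\|P-\theta Q\|_F^2=\operatorname{rank}P-m+\|E\|_F^2.$$
Also $P(I-\theta H)=P-\theta Q+\theta P$. By (5) and Markov's inequality, w.h.p.
$$\max_{g,g'}|(\Sigma-I)_{gg'}|=\tilde O(\nu),\qquad\|\Sigma\|_F=\tilde O(G/\sqrt m),\qquad\|P(I-\theta H)\|_F^2=\tilde O(m\nu). \tag{19}$$
Fix an array satisfying (5) and (19). From now on only $u$ is random.

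*2) Nearly Gaussian sidelobes.* Let $X_g=\sqrt{2m/K'}\operatorname{Re}(Hu)_g$, so that $\mathbb EX_gX_{g'}=\operatorname{Re}\Sigma_{gg'}$. Take complex $y,y'$ of modulus at most $2\ell^2$. Then $yX_g+y'X_{g'}$ is a sum of $G$ independent symmetric terms. Each has size $\tilde O(m^{-1/2})$ and is nonzero with probability at most $K'/G$. Taylor expansion of each factor gives
$$\mathbb Ee^{yX_g+y'X_{g'}}=\exp\big(\tfrac12y^2\Sigma_{gg}+\tfrac12y'^2\Sigma_{g'g'}+yy'\operatorname{Re}\Sigma_{gg'}+\tilde O(1/m)\big).$$

Put $U_g(y)=\exp(yX_g-y^2/2)$. Then $\mathbb EU_g(y)=1+\tilde O(\nu)$. For $g\ne g'$, the bilinear covariance is
$$\operatorname{Cov}(U_g(y),U_{g'}(y'))=yy'\operatorname{Re}\Sigma_{gg'}+\tilde O(\nu|\Sigma_{gg'}|+1/m).$$
The error is analytic in $y$ and $y'$, and $X_g=U_g'(0)$. Cauchy's estimates therefore give
$$\operatorname{Cov}\big(U_g(y)-yX_g,\ U_{g'}(y')-y'X_{g'}\big)=\tilde O(\nu|\Sigma_{gg'}|+1/m). \tag{20}$$

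*3) Selecting the high sidelobes.* Let $a=\sqrt{2(1-\eta/4)L}$, and define
$$\varphi(X)=\sqrt{1+L}\,\exp\big(aX-\tfrac12a^2-\tfrac L2(X-a)^2\big),\qquad\psi_g=\varphi(X_g)-aX_g.$$
A Gaussian integral shows that $\psi_g$ is the average of $U_g(y)-yX_g$ over $y=a+jt$, with $t\sim\mathcal N(0,L/(1+L))$. We have $|U_g(a+jt)|=U_g(a)e^{t^2/2}$ and $\mathbb EU_g(a)^2\le CG^2$. The range $|t|>\ell^2$ thus contributes at most $e^{-\ell^3/3}$ in $L^2$, which is negligible.

It follows that $\mathbb E\psi_g=1+\tilde O(\nu)$, and that $\operatorname{Cov}(\psi_g,\psi_{g'})$ obeys (20) for $g\neq g'$. Moreover $0\le\varphi\le C\sqrt L\,(G/K)^{1-\eta/4}$, so $\operatorname{Var}\psi_g\le G^{1-c}/K$.

Let $\mathbf C$ be the covariance matrix of $\psi$. By (19) and (20), its off-diagonal part has Frobenius norm $\tilde O(\nu G/\sqrt m)$. Hence every orthogonal projector $P'$ of rank at most $2m$ satisfies
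$$\operatorname{tr}(P'\mathbf C)\le2mG^{1-c}/K+\tilde O(\nu G)=o(G). \tag{21}$$
Taking $P'$ to project onto the constant vectors, we find that w.h.p. $\sum_g\psi_g=(1+o(1))G$.

*4) A better feasible vector.* For $\omega\in\{\pm1,\pm j\}$, define $X^\omega$ and $\psi^\omega$ from $\bar\omega u$, which has the same law as $u$. Then
$$\sum_\omega X^\omega=0,\qquad\sum_\omega\omega X^\omega=2\sqrt{2m/K'}\,Hu.$$
With $b=\theta/(2a\sqrt{2m/K'})$, and with $\varphi$ applied entrywise, set
$$w=b\sum_\omega\omega\,\varphi(X^\omega)=\theta Hu+b\sum_\omega\omega\,(\psi^\omega-\mathbb E\psi^\omega).$$
Since $\varphi\ge0$, w.h.p.
$$\|w\|_1\le b\sum_{\omega,g}\psi_g^\omega=(1+o(1))\frac{\sqrt{2mK'}}a\le(1+o(1))K'\sqrt{\frac{1-\eta}{(1-\eta/2)(1-\eta/4)}}.$$
The last square root is a constant smaller than one.

Let $w'=w+P(u-w)$, so that $\mathcal Aw'=\mathcal Au$. By (19), (21) and $bG=O(K)$,
$$\mathbb E\|P(u-w)\|_1^2\le2K'\|P(I-\theta H)\|_F^2+32Gb^2\operatorname{tr}(P\mathbf C)=o(K^2).$$
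Thus $\|w'\|_1<\|u\|_1$ w.h.p. ∎
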